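# Network-Wide Link Recommendations for the PageRank Fairness of Large Groups: An Approximation Threshold at Θ(Δ⁴) Links

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The share of PageRank that a group of nodes receives can be raised by adding links. Tsioutsiouliklis et al. (WWW 2022) gave formulas for this fairness gain when all new links leave one node. We study the gain of $k$ links placed anywhere in a directed network with $n$ nodes and maximum out-degree $\Delta$. Fix the restart probability and $\varepsilon>0$, and suppose that the group has at least $C\Delta^2$ nodes, for a suitable constant $C$. We give a formula that bounds the gain of every set of links, and show that it can be attained within a factor $1-\varepsilon$ using $O(\Delta^4)$ extra links. This yields a deterministic polynomial-time $(1-1/e-\varepsilon)$-approximation of the best gain whenever $k\ge C\Delta^4$. The order $\Delta^4$ is optimal: for a smaller constant $c>0$, the gain is NP-hard to approximate within $n^{1-\varepsilon}$, even for large groups and $k\ge c\Delta^4$. Above the threshold, if all out-degrees are at least $d$, the ratio improves to $1-O(1/d)-\varepsilon$, and the order $1/d$ is optimal unless P = NP.

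**KEYWORDS:** PageRank, link recommendations, algorithmic fairness, approximation algorithms

## 1 INTRODUCTION

Rankings computed on networks determine who is seen, followed and hired, so it matters how they treat different groups of people. For PageRank [3], a natural measure of this treatment is the total weight assigned to the members of a group [18]. When this weight is too small, a platform can intervene by recommending links.

Tsioutsiouliklis, Pitoura, Semertzidis and Tsaparas [17] initiated the study of such recommendations. Their main theorem gives the fairness gain of one new link, and they extend it to several links with a common source. From these formulas they obtain the best single link for a given user, and a greedy heuristic for several links.

In this paper, we let the links have arbitrary sources and targets, subject to a total budget $k$. The difficulty is that links now reinforce each other. A link that leaves $y$ changes the value of every link that points to $y$, and a target may become useful only after many other links are in place. The gain is neither monotone nor submodular.

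Our approach is to spend a small part of the budget on a *hub*, a set of group members from which a random walk rarely leaves the group. Since old edges remain, the hub cannot in general be sealed. We show that it can still be made so good, relative to the nodes that link to it, that the choice of targets stops mattering. The remaining choice, how many links each node receives, has diminishing returns.

Let $\Delta$ be the maximum out-degree, and fix the restart probability and the accuracy $\varepsilon$. Our contributions are the following.

- We give a formula that bounds the gain of any set of links. If the group has at least $C\Delta^2$ nodes, it is attained within $1-\varepsilon$ with $O(\Delta^4)$ extra links, for PageRank and all personalized PageRanks at once (Theorem 4.1).
- For such groups and $k\ge C\Delta^4$, we approximate the best gain within $1-1/e-\varepsilon$, and within $1-O(1/d)-\varepsilon$ if all out-degrees are at least $d$. If an additive error $\varepsilon$ is acceptable and the group has $C\Delta$ nodes of constant out-degree, then $k\ge C\Delta$ suffices (Theorem 5.2).
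- We prove that the orders $\Delta^4$ and $1/d$ are optimal unless P = NP. In particular, at budget $c\Delta^4$ even a factor $n^{1-\varepsilon}$ is NP-hard (Theorems 6.1 and 6.2).

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 contains the main theorem, Section 5 the algorithm, and Section 6 the lower bounds. Section 7 concludes.

## 2 RELATED WORK

We know of no earlier constant-factor guarantee for the PageRank gain of a group when both endpoints of the added links are free and the budget is global.

**PageRank fairness.** One line of work changes the ranking algorithm [11, 18], and another changes the network [17]. Liu et al. [12] rewire a given number of edges greedily, using a formula for a single rewiring and a sampling heuristic. Gupta et al. [8] add edges so as to match prescribed PageRank scores, and show that this different objective has no constant-factor approximation unless P = NP.

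**PageRank optimization.** When every node has its own constraints, optimal links can be found in polynomial time through Markov decision processes [6, 7]. A global budget couples the nodes and is not covered by these results. For $k$ links pointing to one given node, Olsen, Viglas and Zvedeniouk [15] approximate the final PageRank of that node, as opposed to its increase, within a constant factor. That a set of nodes can retain PageRank by linking internally is well known from the study of link farms and optimal outlinks [9, 16]. Our hub is such a structure. What is new is the error bound relative to the gain, and the optimal cost of achieving it.

**Diminishing returns in random walks.** The closest result is due to Coupette, Neumann and Gionis [5]. They reduce exposure to harmful content by rewiring, and obtain the ratio $1-1/e$ provided that the input has enough *safe* nodes, from which no harmful node is reachable. The idea that perfect targets make the problem submodular appears there. We need no safe nodes and we only insert links. Link insertions have also been used to help a walk escape from a set of nodes [1, 10, 19]. Mai and Abed [13] prove supermodularity and convexity for connecting an external leader to a network, and refine the greedy algorithm. Parts (1) and (2) of our Lemma 5.1 are counterparts of these properties. Our analysis of the greedy phase is that of Nemhauser, Wolsey and Fisher [14].

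## 3 DEFINITIONS

We use the model of [17].

### 3.1 The PageRank Algorithm

Let $G=(V,E)$ be a directed graph on $n$ nodes, without self-loops or parallel edges. Node $x$ has out-neighbors $N_x$ and out-degree $d_x$, and $\Delta=\max\{2,\max_x d_x\}$. Row $\mathbf P_x$ of the transition matrix $\mathbf P$ is uniform on $N_x$, or uniform on $V$ if $d_x=0$. The restart probability $\gamma\in(0,1)$ is rational, and $\beta=1-\gamma$.

The personalized PageRank $\mathbf p_u$ is row $u$ of $\gamma(\mathbf I-\beta\mathbf P)^{-1}$. The PageRank $\mathbf p$ is the average of these rows. We write $\mathbf e_x$ for a unit vector. We will often use the following standard maximum principle.

**Lemma 3.1.** *Let $\mathbf M$ be a nonnegative matrix with row sums at most 1. If a vector $g$ satisfies, for each $x$, either $g_x\le0$ or $g_x\le\beta(\mathbf Mg)_x$, then $g\le0$.*

*Proof.* A positive maximum $m$ of $g$ would satisfy $m\le\beta m$. □

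### 3.2 PageRank Fairness

Let $S$ be the target group, $B=V\setminus S$, and $\chi$ the indicator vector of $B$. A *link set* $A$ is a set of pairs $(x,y)\notin E$ with $x\ne y$. Primes denote quantities in the graph $(V,E\cup A)$. The gains of $A$ are
$$pgain_u(A)=\mathbf p'_u(S)-\mathbf p_u(S),\qquad fgain(A)=\mathbf p'(S)-\mathbf p(S).$$
For a budget $k\le n^2$, let $OPT_k$ be the maximum of $fgain(A)$ over all link sets with $|A|\le k$.

We call $\rho_u=\mathbf p_u(B)$ the *leakage* of $u$, and we put $\sigma=\mathbf P\rho$. Then
$$\rho=\gamma\chi+\beta\sigma,\qquad pgain_u(A)=\rho_u-\rho'_u .$$
In every graph, the nodes of $B$ have leakage at least $\gamma$. We ask three questions.

**How much can links with many sources gain?** We seek a formula in terms of the original graph.

**Which $k$ links should be recommended?** We seek an efficient algorithm whose gain is close to $OPT_k$.

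**For which budgets is this possible?** We seek matching lower bounds.

## 4 THE ROLE OF LINK SETS IN FAIRNESS

In this section, we show that, up to a fixed number of extra links, the best achievable gain is nearly determined by the number of links that leave each node.

### 4.1 Fairness Gain by Adding Links at Many Sources

A *count vector* is a vector $a$ of nonnegative integers indexed by $V$, with size $|a|=\sum_xa_x$. The count vector of a link set records how many of its links leave each node. After $a_x$ links are added at $x$, the old transitions of $x$ retain probability
$$q_x=\frac{d_x}{d_x+a_x},$$
where $q_x=1$ if $d_x=a_x=0$. With $\mathbf D_a=\operatorname{diag}(q)$, define
$$\rho^a=\gamma(\mathbf I-\beta\mathbf D_a\mathbf P)^{-1}\chi,\qquad \Phi_u(a)=\rho_u-\rho^a_u,\qquad \Phi(a)=\frac1n\sum_u\Phi_u(a).\tag{1}$$
We call $\Phi$ the *potential gain*. It is the gain that the links would have if all their targets had zero leakage. Expanding the inverse as a series shows that $0\le\rho^a\le\rho$.

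**Theorem 4.1.** *Let $0<\varepsilon\le1/4$ and $t=1+\lceil\Delta^2/(\varepsilon\beta\gamma^2)\rceil$.*

1. *Every link set $A$ with count vector $a$ satisfies $pgain_u(A)\le\Phi_u(a)$ for all $u\in V$.*
2. *If $|S|\ge2t$, then for every count vector $a$ we can construct in polynomial time a link set $A$ with $|A|\le|a|+t^2$ such that*
$$pgain_u(A)\ge(1-2\varepsilon)\,\Phi_u(a)\quad\text{for all }u\in V.$$

*The same inequalities hold for $fgain$ and $\Phi$.*

The proof uses a lemma on attaching the network to a hub $T\subseteq S$ with $|T|\ge\Delta/\varepsilon$. Call a node $x\in V$ *inner* if $d_x\ge1$ and $N_x\subseteq T$, and *outer* otherwise. We say that $A$ *attaches $a$ to $T$* if:

- inner nodes outside $T$ receive no links, and
- each outer node $x\notin T$ receives exactly $\min\{a_x,|T|-\Delta\}$ links, all pointing into $T$.

Such links exist, since $x$ has at most $\Delta$ old out-neighbors. Links with source in $T$ are unrestricted.

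**Lemma 4.2.** *Let $A$ attach $a$ to $T$, let $M=\max_{y\in T}\rho'_y$, and let $\eta\ge0$. Suppose that*

*(i) $\rho'_y\le\varepsilon\rho_y+\eta$ for all $y\in T$, and*

*(ii) $M\le\varepsilon\sigma_x+\eta$ for all outer $x\notin T$.*

*Then $pgain_u(A)\ge(1-2\varepsilon)\Phi_u(a)-\eta$ for all $u$.*

*Proof.* Put $f=(1-2\varepsilon)\rho^a+2\varepsilon\rho+\eta$ and $g=\rho'-f$. We must show that $g\le0$. With $\sigma^a=\mathbf P\rho^a\le\sigma$, we have
$$f_x=\gamma\chi_x+\beta\big[(1-2\varepsilon)q_x\sigma^a_x+2\varepsilon\sigma_x\big]+\eta .$$
By (i), $g\le0$ on $T$. For inner $x\notin T$, (i) gives $\rho'_x\le\gamma\chi_x+\beta(\varepsilon\sigma_x+\eta)\le f_x$.

Now let $x\notin T$ be outer, and let $q'_x$ be the probability that its old transitions retain under $A$. Either $q'_x=q_x$, or
$$q_x<q'_x=\frac{d_x}{d_x+|T|-\Delta}\le\frac{\Delta}{|T|}\le\varepsilon.$$
In both cases,
$$(q'_x-q_x)(1-2\varepsilon)\sigma^a_x\le(1-q'_x)\varepsilon\sigma_x.\tag{2}$$
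By (ii),
$$\rho'_x\le\gamma\chi_x+\beta\big[q'_x\mathbf P_xf+(1-q'_x)(\varepsilon\sigma_x+\eta)\big]+\beta q'_x\mathbf P_xg .$$
Since $\mathbf P_xf=(1-2\varepsilon)\sigma^a_x+2\varepsilon\sigma_x+\eta$, Inequality (2) bounds the bracket by $(1-2\varepsilon)q_x\sigma_x^a+2\varepsilon\sigma_x+\eta$. Hence $g_x\le\beta q'_x\mathbf P_xg$, and Lemma 3.1 applies. □

*Proof of Theorem 4.1.* For (1), we have $\mathbf P'\ge\mathbf D_a\mathbf P$ entrywise, so the series expansions give $\rho'\ge\rho^a$.

For (2), let $T$ consist of $t$ nodes of $S$ with the smallest leakage, and let $\delta=\max_{y\in T}\rho_y$. Link every outer node of $T$ to all other nodes of $T$ that it does not yet point to, and attach $a$ to $T$. This uses at most $|a|+t^2$ links. We verify (i) and (ii) with $\eta=0$.

*Step 1: outer nodes have large $\sigma$.* Nodes of $S\setminus T$ have leakage at least $\delta$, and nodes of $B$ have leakage at least $\gamma$. So all nodes outside $T$ have leakage at least $\gamma\delta$. In $G$, a step from an outer node lands outside $T$ with probability at least $1/\Delta$. For $d_x=0$, this holds because $n\ge2t$ and $\Delta\ge2$. Therefore
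$$\sigma_x\ge\gamma\delta/\Delta\quad\text{for every outer }x\in V.\tag{3}$$

*Step 2: $\rho'\le\rho+M$.* The vector $g=\rho'-\rho-M$ is nonpositive on $T$. All new links of a node $w\notin T$ point into $T$, so
$$\rho'_w\le\gamma\chi_w+\beta\big[q'_w\mathbf P_w\rho'+(1-q'_w)M\big].$$
This gives $g_w\le\beta q'_w\mathbf P_wg$, and Lemma 3.1 applies.

*Step 3: $M$ is small.* An inner node $x\in T$ has $\rho'_x\le\beta M$. An outer node $x\in T$ now has at least $t-1$ out-neighbors, and those outside $T$ belong to $N_x$. By Step 2,
$$\rho'_x\le\beta M+\frac{\beta}{t-1}\sum_{w\in N_x}\rho_w=\beta M+\frac{d_x\rho_x}{t-1}\le\beta M+\frac{\Delta\delta}{t-1}.$$
Taking the maximum over $T$ and using (3), we get
$$M\le\frac{\Delta\delta}{\gamma(t-1)}\le\frac{\varepsilon\beta\gamma\delta}{\Delta}\le\varepsilon\beta\sigma_x\quad\text{for every outer }x\in V.$$
This proves (ii).

*Step 4: condition (i).* Let $g=\rho'-\varepsilon\rho$ on $T$. For outer $y\in T$, Step 3 gives $\rho'_y\le\varepsilon\beta\sigma_y=\varepsilon\rho_y$. An inner $y\in T$ has no new links and $N_y\subseteq T$, so $g_y=\beta\mathbf P_yg$. Lemma 3.1, applied on $T$, gives (i).

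Lemma 4.2 now proves (2). Averaging over $u$ gives the statements for $fgain$. □

The bound in Theorem 4.1 is relative, so it is informative even when the gain is tiny. Two choices make this possible. The hub consists of the *best* members of the group, so its error scales with $\delta$. Also, inner nodes are left alone. They may already be much better than the hub as a whole, and they improve through their old edges.

### 4.2 A Cheaper Hub for Sparse Networks

If a small additive error is acceptable, we can build the hub from members of low degree.

**Theorem 4.3.** *Let $0<\varepsilon\le1/4$, $\eta>0$ and $d_0\ge1$. Put $t_1=1+\lceil d_0/(\gamma\eta)\rceil$ and $t_2=\max\{t_1,\lceil\Delta/\varepsilon\rceil\}$. Suppose that $S$ has $t_2$ nodes of out-degree at most $d_0$. Then for every count vector $a$ we can construct in polynomial time a link set $A$ with $|A|\le|a|+t_1t_2$ and $pgain_u(A)\ge(1-2\varepsilon)\Phi_u(a)-\eta$ for all $u$.*

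*Proof.* Let $T$ consist of these $t_2$ nodes, and fix $t_1$ of them. Add all missing links from $T$ to the fixed nodes, and attach $a$ to $T$. Each node of $T$ now has at least $t_1-1$ out-neighbors, at most $d_0$ of them outside $T$. Thus $M\le\beta M+d_0/(t_1-1)$, so $M\le\eta$. Both conditions of Lemma 4.2 follow. □

At least half of the nodes of $S$ have out-degree at most $2|E|/|S|$. So, for fixed $\gamma,\varepsilon,\eta$, the hub costs only $O(\Delta)$ links when $|E|=O(|S|)$ and $|S|\ge2t_2$.

## 5 LINK RECOMMENDATIONS UNDER A GLOBAL BUDGET

It remains to choose a count vector with large potential gain.

### 5.1 Properties of the Potential Gain

Write $\partial^+_x(a)=\Phi(a+\mathbf e_x)-\Phi(a)$ and, if $a_x\ge1$, $\partial^-_x(a)=\Phi(a)-\Phi(a-\mathbf e_x)$. Let $d$ be the minimum out-degree. If $d\ge1$, then (1) defines $\Phi$ for all real $a\ge0$, and we put
$$\kappa=\frac1d+\frac1{\gamma d^2}.$$
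The next lemma is proved in Appendix A.

**Lemma 5.1.** *The following hold for $\Phi$, and likewise for each $\Phi_u$.*

1. *$\partial_x^+(a)$ is nonnegative, and nonincreasing in every coordinate of $a$.*
2. *If $d\ge1$, then $\Phi$ is concave on the nonnegative orthant.*
3. *If $d\ge1$, then $\nabla_x\Phi(a)\le(1+\kappa)\partial^+_x(a)$. If also $a_x\ge1$, then $\nabla_x\Phi(a)\ge\partial^-_x(a)/(1+\kappa)$.*

Building $a$ one unit at a time and using part (1), we obtain
$$\Phi(a)\ge\sum_{y:\,a_y\ge1}a_y\,\partial^-_y(a).\tag{4}$$

### 5.2 Recommending k Links

Algorithm 1 reserves $K$ links for the hub. It distributes the rest greedily, and then improves the distribution by swaps.

**Algorithm 1** Hub Recommendation

**Require:** Graph $G$, group $S$, budget $k$, accuracy $\varepsilon$, reserve $K$

1. $k'=k-K$ and $a=0$
2. **repeat** $k'$ times: add 1 to $a_x$, for a node $x$ that maximizes $\partial^+_x(a)$
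3. **while** $\max_x\partial_x^+(a)>\min_{y:a_y\ge1}\partial^-_y(a)+\varepsilon\Phi(a)/k'$: move one unit from a minimizer $y$ to a maximizer $x$
4. **return** the link set constructed for $a$ in Theorem 4.1 or Theorem 4.3

**Theorem 5.2.** *Let $\alpha=\max\{1-1/e,\ 1/(1+2\kappa)\}$ if $d\ge1$, and $\alpha=1-1/e$ otherwise. In each of the following cases, Algorithm 1 returns a set $A$ of at most $k$ links using $O(n^3+kn^2/\varepsilon)$ arithmetic operations.*

1. *With $\varepsilon,t$ as in Theorem 4.1, $|S|\ge2t$, $K=t^2$ and $k\ge K/\varepsilon$, we have $fgain(A)\ge(1-4\varepsilon)\,\alpha\,OPT_k$.*
2. *With the assumptions of Theorem 4.3, $K=t_1t_2$ and $k\ge K/\varepsilon$, we have $fgain(A)\ge(1-4\varepsilon)\,\alpha\,OPT_k-\eta$.*

*Using $\Phi_u$ in place of $\Phi$ gives the same guarantees for maximizing $pgain_u$.*

*Proof.* Let $a^*$ maximize $\Phi$ among count vectors of size $k'$. By (4), any count vector of size $j$ has a unit whose removal loses at most a $1/j$ fraction of its potential gain. Together with monotonicity and Theorem 4.1(1), this gives
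$$\Phi(a^*)\ge(k'/k)\,OPT_k\ge(1-\varepsilon)\,OPT_k .$$

*Greedy phase.* By Lemma 5.1(1), $\Phi(a^*)\le\Phi(a+a^*)\le\Phi(a)+k'\max_x\partial_x^+(a)$. So each step shrinks the gap to $\Phi(a^*)$ by a factor $1-1/k'$, and line 2 ends with $\Phi(a)\ge(1-1/e)\Phi(a^*)$.

*Swaps.* By Lemma 5.1(1), a swap increases $\Phi$ by at least $\partial_x^+(a)-\partial^-_y(a)>\varepsilon\Phi(a)/k'$. Hence there are $O(k/\varepsilon)$ swaps.

Let $\mu^+$ and $\mu^-$ be the maximum and the minimum in line 3 at termination. Then $k'\mu^+\le k'\mu^-+\varepsilon\Phi(a)$, and $k'\mu^-\le\Phi(a)$ by (4). If $d\ge1$, parts (2) and (3) of Lemma 5.1 give
$$\Phi(a^*)-\Phi(a)\le\nabla\Phi(a)\cdot(a^*-a)\le(1+\kappa)k'\mu^+-\frac{k'\mu^-}{1+\kappa}\le\big(2\kappa+\varepsilon(1+\kappa)\big)\Phi(a).$$
So $\Phi(a)\ge\alpha\,\Phi(a^*)/(1+\varepsilon)$ in all cases. The guarantees follow from Theorems 4.1 and 4.3, since $(1-2\varepsilon)(1-\varepsilon)/(1+\varepsilon)\ge1-4\varepsilon$.

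*Running time.* We maintain $(\mathbf I-\beta\mathbf D_a\mathbf P)^{-1}$, at an initial cost of $O(n^3)$. Changing one count is a rank-one update. By the Sherman–Morrison formula, each marginal costs $O(n)$ and each update costs $O(n^2)$. □

**Corollary 5.3.** *Fix $\gamma$, $\varepsilon$ and $\Delta$. For groups with $|S|\ge2t$, the ratio $(1-4\varepsilon)\alpha$ is achievable in polynomial time for every budget.*

*Proof.* If $k<t^2/\varepsilon$, then $k$ is bounded by a constant and we try all link sets. □

## 6 LIMITS OF LINK RECOMMENDATIONS

We now show that the orders of both the budget and the loss in Theorem 5.2(1) are optimal. In both theorems $\gamma$ is any fixed restart probability. The proofs are in Appendices C and B, respectively.

**Theorem 6.1.** *There is $c=c(\gamma)>0$ such that the following hold for every fixed $\varepsilon\in(0,1)$.*

1. *It is NP-hard to approximate $OPT_k$ within a factor $n^{1-\varepsilon}$, even when $k\ge c\Delta^4$ and $|S|\ge n/3\ge\Delta^3$.*
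2. *There are such instances, with $\Delta$ arbitrarily large, and count vectors $a$ with $|a|=1$ and $\Phi(a)>0$, in which every set of at most $c\Delta^4$ links has gain at most $n^{\varepsilon-1}\Phi(a)$.*

Thus, changing the constant in front of $\Delta^4$ takes the problem from a constant ratio to almost linear inapproximability. Part (2) shows, with no complexity assumption, that Theorem 4.1 needs $\Omega(\Delta^4)$ extra links.

**Theorem 6.2.** *There is $c_1=c_1(\gamma)>0$ such that, for every fixed $d\ge1$, achieving a ratio greater than $1-c_1/d$ is NP-hard. This holds even when all out-degrees are between $d$ and $O(d)$, $|S|=n/3$ and $k\ge n/12$.*

For large $n$, these instances satisfy the assumptions of Theorem 5.2(1) for any fixed $\varepsilon$. Taking $\varepsilon=1/(4d)$ shows that their best polynomial-time ratio is $1-\Theta(1/d)$, unless P = NP.

## 7 CONCLUSIONS

We extended the analysis of fairness gain from links with one source to links anywhere in the network. For groups of at least $C\Delta^2$ nodes, a hub of $O(\Delta^4)$ links makes the choice of targets almost irrelevant. The same order $\Delta^4$ is the budget at which the gain becomes approximable within a constant, unless P = NP. Our guarantees assume that any missing link may be added, and our algorithm is polynomial but not linear-time. Restricted candidate lists, faster algorithms, and the best constant ratio for small degrees remain open.

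## A PROOF OF LEMMA 5.1

All three properties are preserved by averaging, so it suffices to treat $\Phi_u$. Expanding (1) over the walks $w=(u_0=u,\dots,u_j)$ gives
$$\rho^a_u=\sum_w\gamma\beta^j\chi_{u_j}\prod_{i<j}\mathbf P_{u_iu_{i+1}}\prod_{x}q_x^{m_x(w)},$$
where $m_x(w)$ is the number of steps of $w$ that leave $x$.

(1) For each integer $m\ge0$, the sequence $q_x^m$, indexed by $a_x=0,1,\dots$, is nonnegative, nonincreasing and convex. This includes the case $d_x=0$. So raising $a_x$ by one decreases $\prod_yq_y^{m_y}$ by an amount that is nonnegative and nonincreasing in every coordinate.

(2) The product equals $\exp\big(-\sum_xm_x\ln(1+a_x/d_x)\big)$. It is the exponential of a convex function, and hence convex.

(3) Fix all counts except $a_x$, and group the walks by $m_x$. Let $r$ be the total weight of the first-return loops at $x$, including all their factors $\beta$, $\mathbf P$ and $q$ except $q_x$. The walks with $m_x\ge1$ contribute a nonnegative multiple of
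$$\sum_{m\ge1}r^{m-1}q_x^m=\frac{d_x}{a_x+L},\qquad L=d_x(1-r).$$
Hence $\Phi_u=C_1-C_2/(a_x+L)$, where $C_2\ge0$ and $C_1$ do not depend on $a_x$.

The weight $r$ is largest for $a=0$, so $1/(1-r)\le\mathbf p_x(x)/\gamma$. Also, $\mathbf p_x(x)=\gamma+\beta\sum_w\mathbf p_x(w)\mathbf P_{wx}\le\gamma+1/d$. Therefore $1/L\le\kappa$. Both inequalities now follow from
$$\nabla_x\Phi_u=\frac{a_x+L+1}{a_x+L}\,\partial^+_x,\qquad \nabla_x\Phi_u=\frac{a_x+L-1}{a_x+L}\,\partial^-_x\quad(a_x\ge1).\qquad\square$$

## B PROOF OF THEOREM 6.2

We use the gap hardness of independent set in cubic graphs [2, 4]. There is $c_0\in(0,1/2]$ such that, given a cubic graph $H$ on $N$ vertices and an integer $\nu$, it is NP-hard to distinguish between the following cases for its independence number $i(H)$:

- YES: $i(H)\ge\nu$.
- NO: $i(H)\le(1-c_0)\nu$.

Since $i(H)\ge N/4$, we may assume that $N/4\le\nu\le N$. We also assume that $N$ is large. Hidden constants depend only on $\gamma$.

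**Lemma B.1.** *Fix $d\ge1$ and let $k_0=d\nu$. We can construct in polynomial time a graph on a set $U\subseteq B$ of $2dN$ nodes, with out-degrees between $d$ and $O(d)$ and no edges leaving $U$, together with numbers $\Psi_1=\Omega(N)$ and $0\le\Psi_0\le(1-c_1/d)\Psi_1$, such that $\Psi(a)=\sum_{u\in U}\Phi_u(a)$ satisfies the following.*

1. *In the YES case, $\Psi(a)\ge\Psi_1$ for some $a\in\{0,1\}^U$ with $|a|=k_0$.*
2. *In the NO case, $\Psi(a)\le\Psi_0$ whenever $|a|\le k_0$.*

*Proof.* Let $\tau=1/\lceil6/(\beta c_0)\rceil$, $D=3d/\tau$ and $D'=\lceil4(D+1)/\gamma\rceil$. Let $U=W\cup Z$, where $W=V(H)\times\{1,\dots,d\}$ and $|Z|=|W|$. The edges are as follows.

- Each $(v,i)\in W$ points to the $3d$ copies of the neighbors of $v$, and to $D-3d$ nodes of $Z$. All nodes of $Z$ receive equally many of these edges.
- $Z$ induces a graph with all in-degrees and out-degrees equal to $D'$.

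Circulant patterns give the required regularity. Put
$$z_0=\frac1{D+1},\qquad\lambda=\frac\beta{1-\beta\tau},\qquad\zeta=\frac{\beta\tau c_0z_0}{3},$$
$$\Psi_1=\lambda k_0z_0(1-\zeta),\qquad\Psi_0=\lambda k_0z_0(1-2\zeta).$$
Since $\zeta=\Theta(1/d)$, these numbers have the stated sizes.

All leakages in $U$ equal 1. So, with $z_x=1-q_x$, the vector $h_u=\Phi_u(a)$ satisfies
$$h_x=\beta\big(z_x+(1-z_x)\mathbf P_xh\big).\tag{5}$$
Suppose first that $a$ is supported on $W$, so that $h=0$ on $Z$. The restriction of $\mathbf P$ to $W$ is $\tau\hat{\mathbf P}$, where $\hat{\mathbf P}$ is symmetric and stochastic. Summing (5) over $W$ gives
$$\Psi(a)=\lambda\Big(\sum_{x\in W}z_x-\tau\,z^T\hat{\mathbf P}h\Big).\tag{6}$$

*YES case.* Give one unit to every copy of every vertex in an independent set of size $\nu$. By (5), $h\le2z_0$ everywhere, and $h\le2\tau z_0$ at the nodes with no unit. Hence $\tau z^T\hat{\mathbf P}h\le2\tau^2k_0z_0^2\le\zeta k_0z_0$, and (6) gives (1).

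*NO case.* Let $|a|\le k_0$, $X=\{x\in W:a_x\ge1\}$ and $j=|X|$. We make three observations.

First, consider $x\in Z$. By regularity, $\sum_{u\in U}\mathbf p_u(x)$ is the same for all such $x$, so it is at most 2. The identity $\rho-\rho^a=\beta(\mathbf I-\beta\mathbf P)^{-1}(\mathbf I-\mathbf D_a)\mathbf P\rho^a$ then gives
$$\Psi(\mathbf e_x)\le\frac{2\beta}{\gamma D'}\le\frac{\beta z_0}2\le\lambda(z_0-z_0^2).$$
By Lemma 5.1(1), each unit on $Z$ adds at most this amount.

Second, at a node of $W$, the first unit raises $z_x$ by $z_0$. Each further unit raises it by at most $D/((D+1)(D+2))\le z_0-z_0^2$.

Third, let $e(X)$ be the number of adjacent unordered pairs in $X$. Choose independently a random copy of each vertex of $H$, and keep the vertex if its copy is in $X$. In expectation, the kept subgraph has $j/d$ vertices and $e(X)/d^2$ edges, so $i(H)\ge j/d-e(X)/d^2$. For the restriction of $a$ to $W$ we have $h\ge\beta z$, and thus
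$$z^T\hat{\mathbf P}h\ge\beta z_0^2\,\frac{2e(X)}{3d}\ge\frac{2\beta}3z_0^2\big(j-d\,i(H)\big).$$

Combining these observations with (6),
$$\frac{\Psi(a)}{\lambda}\le k_0z_0-(k_0-j)z_0^2-\frac{2\beta\tau}3z_0^2\big(j-d\,i(H)\big)\le k_0z_0-\frac{2\beta\tau}3z_0^2\big(k_0-d\,i(H)\big).$$
Since $k_0-d\,i(H)\ge c_0k_0$, this proves (2). □

*Proof of Theorem 6.2.* Add to $U$ a separate $D$-regular graph on $dN$ nodes, which form $S$, and let $k=k_0$. The nodes of $S$ have zero leakage. In the YES case, links into $S$ realize the potential gain exactly, so $OPT_k\ge\Psi_1/n$. In the NO case, Theorem 4.1(1) gives $OPT_k\le\Psi_0/n$. □

## C PROOF OF THEOREM 6.1

In our instance, almost all walks lead to a small core, which can improve only by linking to a sufficiently good node outside it. Creating such a node requires both completing a clique on $\Theta(\Delta^2)$ nodes and solving the instance of Lemma B.1. We use that lemma with $d=1$. Thus $|U|=2N$, and $\Psi_1-\Psi_0\ge4$ for large $N$.

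### C.1 The Construction

Let $b=\lceil2/\gamma\rceil$ and $\Delta=K_0N$, where $K_0$ is a large integer constant chosen in Section C.3. Besides $U$, the graph has the following parts.

**Core and anchors.** The *core* consists of $N$ nodes of $S$. There are $\Delta$ *anchors* in $B$, each pointing to the whole core. Each core node points to the rest of the core and to $b$ anchors. Solving the leakage equations, core nodes have leakage $\rho_0=\beta\sigma_0$ and anchors have leakage $\rho_1=\gamma+\beta\rho_0$, where
$$\sigma_0=\frac b{N-1+b(1+\beta)}=\Theta(1/N).$$
Put $\mu=\sigma_0/\beta-\sigma_0=\Theta(1/N)$.

**Relays.** A *relay* is a node of $B$ that points to the whole core and to one *successor*. If the successor has leakage $y\in[0,1]$, the average leakage of the out-neighbors of the relay is
$$\frac{N\rho_0+y}{N+1}\le\rho_0+\frac1{N+1}\le\sigma_0,\tag{7}$$
since $\gamma b\ge2$. The relay itself has leakage $r+\xi(y-r)$, where $\xi=\beta/(N+1)$ and $r\in[\gamma,1]$ solves $r=\rho_1+\xi(r-\rho_0)$. Put $\omega=r-\rho_1=\Theta(1/N)$.

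**Ports.** For each $u\in U$ there is a chain of five relays whose last successor is $u$. There are also $m=\lceil(\mu/\omega+5)/\xi\rceil=\Theta(N)$ *tuning chains*. The $i$-th has $j_i\in\{1,\dots,7\}$ relays, and its last successor is an anchor. The first relays of these $\ell=2N+m$ chains are the *ports*. If the leakages in $U$ sum to $2N-(1-\rho_0)\psi$, then those of the ports sum to
$$\Pi(\psi)=\ell r+\xi^5\big(2N(1-r)-(1-\rho_0)\psi\big)-\omega\sum_i\xi^{j_i}.$$

**Farm.** The *farm* consists of $s$ nodes of $S$, each pointing to the whole core and to all ports. Define
$$L(s)=(s-1)\mu+(N+\ell)\sigma_0/\beta-N\rho_0 .$$
Suppose that $f$ equals $\sigma_0$ on the farm and $\rho_0$ on the core, and sums to $\Pi$ on the ports. For a farm node that is linked to all other farm nodes, the sum over its out-neighbors satisfies
$$\sum_w(f_w-\sigma_0/\beta)=\Pi-L(s).\tag{8}$$

**Tuning.** Let $\psi^*=(\Psi_0+\Psi_1)/2$, and let $\Pi^*=\Theta(N)$ be $\Pi(\psi^*)$ without its last term. Choose the largest $s$ with $L(s)\le\Pi^*$. Since $L(1)=O(1)$, we have $s=\Theta(N^2)$.

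The number $y=(\Pi^*-L(s))/\omega$ lies in $[0,\mu/\omega)$. Expand it greedily as a sum of terms $\xi,\xi^2,\dots,\xi^6$. This uses at most $m$ terms and leaves a remainder below $\xi^6$. Take their exponents as lengths of tuning chains, and give length 7 to the remaining chains. Then $|\Pi(\psi^*)-L(s)|=O(\xi^6)$, and therefore
$$\Pi(\Psi_1)\le L(s)-\xi^5/2,\qquad\Pi(\Psi_0)\ge L(s).\tag{9}$$

**Feeders and budget.** So far there are $O(N^2)$ nodes. Add *feeders*, each pointing to all anchors, until $n=N^{\lceil14/\varepsilon\rceil}$. Half of the feeders, rounded up, belong to $S$. The budget is
$$k=s(s-1)+k_0+1=\Theta(N^4).$$
For large $K_0$, the maximum out-degree is $\Delta$. For large $N$, we have $|S|\ge n/3\ge\Delta^3$. Note that $\sigma_0$, $s$ and $k$ do not depend on $K_0$.

### C.2 The YES Case

Add all links within the farm. For the vector $a$ of Lemma B.1(1), link each node with $a_u=1$ to a core node. The core and the anchors are unaffected. By (5), each $u\in U$ now has leakage $1-(1-\rho_0)\Phi_u(a)$.

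By symmetry, the farm nodes have a common leakage $\rho_F$. Comparing its equation with (8), and using (9), we get
$$(\sigma_0-\rho_F)\Big(\frac{s-1+N+\ell}\beta-(s-1)\Big)=L(s)-\Pi(\Psi(a))\ge\xi^5/2 .$$
Thus $\sigma_0-\rho_F=\Omega(N^{-7})$.

Let $\tilde{\mathbf P}$ and $\tilde\rho$ refer to the current graph. Use the last link to connect a core node $y$ to a farm node. Then
$$\tilde\rho-\rho'=\beta(\mathbf I-\beta\mathbf P')^{-1}(\tilde{\mathbf P}-\mathbf P')\tilde\rho=\frac{\beta(\sigma_0-\rho_F)}{N+b}\,(\mathbf I-\beta\mathbf P')^{-1}\mathbf e_y .$$
Each feeder reaches $y$ in two steps with probability $1/N$, so it gains $\Omega(N^{-9})$. All but $O(N^2)$ nodes are feeders, and hence $OPT_k=\Omega(N^{-9})$.

### C.3 The NO Case

Let $|A|\le k$. We show that no anchor improves. No edge of $G$ leaves the union of the core and the anchors, so we may assume that some link of $A$ starts there.

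*Every feeder has $\rho'\ge\lambda_0$, where $\lambda_0=2\sigma_0/\beta$.* This is clear for feeders in $B$. A feeder in $S$ has $\Delta$ out-neighbors in $B$. So if its new leakage is at most $y$, its new out-degree is at least $\beta\gamma\Delta/y$.

Suppose that some feeder in $S$ has $\rho'<\lambda_0$. At least half of its out-neighbors have $\rho'\le2\lambda_0/\beta<\gamma$, so they belong to $S$. All but $N+s$ of these are feeders. Counting the new links of those feeders gives
$$|A|\ge\Big(\frac{\beta\gamma\Delta}{2\lambda_0}-N-s\Big)\Big(\frac{\beta^2\gamma\Delta}{2\lambda_0}-\Delta\Big).$$
Since $\Delta/\lambda_0=\Theta(K_0N^2)$, this exceeds $k$ for a sufficiently large constant $K_0=K_0(\gamma)$. We fix such a $K_0$, which proves the claim. We then also have $k\ge c\Delta^4$ for some $c=c(\gamma)>0$.

*A lower bound on all leakages.* Let $a$ be the count vector of $A$ restricted to $U$. Define $f$ to be:

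- $\rho_0$ on the core, $\rho_1$ on the anchors and $\lambda_0$ on the feeders;
- $1-(1-\rho_0)\Phi_u(a)$ at $u\in U$;
- $r+\xi(f_w-r)$ at a relay with successor $w$;
- a value in $[\sigma_0,2\sigma_0]$, specified below, at each farm node.

Then $f\ge\rho_0$ everywhere, $f\ge\sigma_0$ outside the core, and $f\ge\lambda_0$ outside the core and the farm. We claim that every node $x$ other than a feeder satisfies
$$f_x\le\gamma\chi_x+\beta\mathbf P'_xf.\tag{10}$$

For anchors, (10) follows from $f\ge\rho_0$. For nodes of $U$, it follows from $f\ge\rho_0$ and (5). Core nodes and relays satisfy (10) with equality for their old rows, where the average of $f$ is at most $\sigma_0$ by (7). Their new links necessarily point outside the core, so these links cannot lower the average.

For a farm node $x$, Inequality (10) says that $\sum_w(f_w-f_x/\beta)\ge0$, where $w$ ranges over its out-neighbors. New links to nodes outside the farm contribute nonnegative terms, so we ignore them. There are two cases.

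*Case 1: $A$ contains all links within the farm.* One further link starts in the core or at an anchor, so $|a|\le k_0$ and $\Psi(a)\le\Psi_0$. Put $f=\sigma_0$ on the farm. The sum is nonnegative by (8) and (9).

*Case 2: some farm node $x_0$ lacks a link within the farm.* Let $\theta=2N\xi^5=O(N^{-4})$. Since $\Psi(a)\le2N$, (9) gives $\Pi(\Psi(a))-L(s)\ge-\theta$. Put $f_{x_0}=\sigma_0+\theta$, and $f=\sigma_0$ on the rest of the farm.

Each missing link raises the sum in (8) by $\mu$. A farm node $x\ne x_0$ either points to $x_0$, which adds $\theta$, or lacks this link, which adds $\mu\ge\theta$. So its sum is nonnegative. For $x_0$, the sum is at least
$$\mu-\theta-(s+N+\ell)\,\theta/\beta=\mu-O(N^{-2})>0 .$$

This proves (10). Lemma 3.1, applied to $f-\rho'$, gives $\rho'\ge f$. In particular, no anchor improves. A feeder can therefore gain only if it is the source of a new link, and so
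$$OPT_k\le\frac{k+O(N^2)}{n}=O(N^4/n).$$

### C.4 Completing the Proof

The optima in the two cases differ by a factor $\Omega(n/N^{13})$, which exceeds $n^{1-\varepsilon}$ for large $N$. This proves part (1).

For part (2), take a NO instance, for example one with $\nu=N$, and let $a=\mathbf e_y$ for a core node $y$. We have
$$\rho-\rho^a=\beta(\mathbf I-\beta\mathbf D_a\mathbf P)^{-1}(\mathbf I-\mathbf D_a)\sigma=\frac{\beta\sigma_0}{N+b}\,(\mathbf I-\beta\mathbf D_a\mathbf P)^{-1}\mathbf e_y .$$
So every feeder has potential gain $\Omega(N^{-3})$, and $\Phi(a)=\Omega(N^{-3})$. By Section C.3, every set of at most $k$ links gains $O(N^4/n)$, which is at most $n^{\varepsilon-1}\Phi(a)$ for large $N$. □
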